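\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}^{d-1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Cube root asymptotics of Bayes posteriors]{Cube root asymptotics of Bayes posteriors for sub-additive loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Gibbs posterior whose loss function is minus the logarithm of the norm of a product of $n$ random matrices depending analytically on a parameter. When the matrices preserve no cone, this loss need not be almost additive. We find the speed of convergence and the limit law of the posterior when the Furstenberg measures at the optimal parameter have smooth positive densities, for matrices of any size and any number of parameters. The Bernstein--von Mises theorem fails: the posterior sits at distance $n^{-1/3}$ from the optimal parameter, its position follows a law of Chernoff type, and its width is only $n^{-1+o(1)}$. This applies to ordinary Bayesian inference with misspecified Kusuoka measures on a finite alphabet. For the loss of the opposite sign the same law holds at learning rates below one, while at every learning rate above one the posterior can converge to a wrong parameter.
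\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

\subsection{Bayesian inference and Lyapunov exponents}

A Gibbs posterior is obtained by reweighting a prior with the exponential of minus a loss function \cite{BHW}. If the data come from a dynamical system, the normalizing constant is a partition function and thermodynamic formalism becomes available. In this way McGoff, Mukherjee and Nobel \cite{MMN} located the limit of the posterior for additive losses (see also \cite{SM}). Lopes, Lopes and Varandas \cite{LLV} pointed out that many quantities one would like to learn, starting with Lyapunov exponents, call for non-additive losses. They asked whether the posterior converges, whether its limit is the Dirac mass at the target parameter, and at what speed. One of their main examples selects the parameter of largest Lyapunov exponent through the loss
\[
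-\log\|A_\theta(y_n)\cdots A_\theta(y_1)\|.
\]
Their matrices preserve a cone, so this loss is almost additive, and their estimates concern the mass outside a fixed neighborhood of the target.

For a smooth model with finitely many parameters there is a standard finer picture. The posterior is nearly Gaussian, and both its width and its error are of order $n^{-1/2}$. This Bernstein--von Mises behavior is known for regular misspecified models \cite{KV} and for general losses admitting a quadratic expansion \cite{Miller}; for estimation in families of H\"older Gibbs measures see \cite{DKLL}. A strictly invariant cone keeps matrix products in the regular world, because it persists for nearby complex parameters \cite{Ruelle}.

We show that without a cone the picture is different, even though the matrices are analytic in $\theta$ and the Lyapunov exponent has a nondegenerate maximum. The error is of order $n^{-1/3}$, the limit law is not Gaussian, and the width is $n^{-1+o(1)}$. Thus, at any fixed learning rate, the posterior converges more slowly than expected while reporting a much greater precision.

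Here is the heuristic reason. In the absence of a cone, a matrix coefficient of the product has about $n$ real zeros along a segment of parameters. Zeros created at distant times are almost independent, and each one contributes a logarithmic singularity to the loss. Their sum resembles the Hilbert transform of a Poisson counting process. Hence the loss fluctuates like a Brownian motion \emph{in the parameter}, and the balance $n|\theta-\theta_0|^2\approx(n|\theta-\theta_0|)^{1/2}$ gives the cube root.

Cube root laws are classical for discontinuous criteria, following Chernoff and Kim and Pollard \cite{KP}, and quasi-posteriors for such criteria are studied in \cite{JPW}. Our losses are continuous, and their roughness is produced by the dynamics. The usual limit theorems for norms of random products concern a fixed parameter (see \cite{BL} and, for recent results, \cite{BM,GQX}). The closest precedents for the heuristic come from random Schr\"odinger operators: Poisson statistics of eigenvalues \cite{Minami}, Gaussian fluctuations of their counting function \cite{Rez}, and Cauchy laws for resolvents \cite{AW}. Gorodetski and Kleptsyn \cite{GK} describe the dependence on the parameter, up to errors $o(n)$, for monotone families in $SL(2,\R)$.

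Our proof of the cube root law needs neither an operator nor monotonicity. It has three main steps: a sharp formula for the variance of the increments of the loss (Proposition~\ref{pr:var}), a rigidity statement describing when this variance degenerates (Proposition~\ref{pr:kappa}), and a localization estimate for near maximizers (Proposition~\ref{pr:loc}).

\subsection{Gibbs posterior inference}

\subsubsection*{Observed system}
Let $\mathcal A$ be a compact metric alphabet, for instance a finite set, with a fully supported probability measure $\nu_0$. The sample $y=(y_1,y_2,\dots)$ is drawn from the Bernoulli measure $\nu=\nu_0^{\mathbb N}$ on the full shift.

\subsubsection*{Model families}
Let $\Theta\subset\R^p$ be a compact box with non-empty interior. We use the maximum norm on $\R^p$ and denote its balls by $B(\theta,r)$. For $\theta\in\Theta$ and $a\in\mathcal A$ let $A_\theta(a)\in GL(d,\R)$, where $d\geqslant2$. We assume that $A_\theta(a)$ extends to $\theta$ in a complex neighborhood of $\Theta$, continuously in $(\theta,a)$ and holomorphically in $\theta$. Set
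\[
A^n_\theta=A_\theta(y_n)\cdots A_\theta(y_1),\qquad
\varphi_n(\theta)=\log\|A_\theta^n\|,\qquad
\lambda(\theta)=\inf_{n\geqslant1}\frac1n\int\varphi_n(\theta)\,d\nu .
\]
The sequence $\varphi_n$ is sub-additive and $\lambda$ is the top Lyapunov exponent.

\subsubsection*{Loss functions and posterior distributions}
Let $\Pi_0$ be a prior on $\Theta$ with a continuous positive density, and fix a learning rate $\beta>0$. We consider measurable losses such that
\begin{equation}\label{eq:loss}
\ell_n(\theta,y)=-\beta\varphi_n(\theta)+O(1)\quad\text{uniformly in }n,\theta,y,
\end{equation}
and the posterior distributions
\begin{equation}\label{eq:post}
\Pi_n(E\mid y)=\frac{\int_Ee^{-\ell_n(\theta,y)}\,d\Pi_0(\theta)}{\int_\Theta e^{-\ell_n(\theta,y)}\,d\Pi_0(\theta)} .
\end{equation}

The results are stated next and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:prelim} contains the estimates on random matrix products, from which the theorems are deduced in Section~\ref{sec:proofs}.

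\subsection{Setting and main results}

Fix $\theta_0$ in the interior of $\Theta$. Write $A=A_{\theta_0}$, and let $\partial_h$ be the derivative at $\theta_0$ in the direction $h\in\R^p$. Call $h$ \emph{trivial} if there are a matrix $Z$ and scalars $c(a)$ such that
\[
\partial_hA(a)=ZA(a)-A(a)Z+c(a)A(a)\qquad\text{for all }a\in\mathcal A .
\]
To first order, a trivial direction only conjugates and rescales the cocycle. Our hypotheses are the following.
\begin{enumerate}
\item[(H1)] The closed subgroup of $PGL(d,\R)$ generated by the $A(a)$ contains $PSL(d,\R)$.
\item[(H2)] The stationary (Furstenberg) measures $\eta$ and $\eta^*$ on $\RP$ of the random matrices $A(a)$ and $A(a)^T$ have strictly positive $C^2$ densities.
\item[(H3)] The maximum of $\lambda$ is attained only at $\theta_0$, and
$\lambda(\theta_0+h)=\lambda(\theta_0)-\frac12\langle Hh,h\rangle+o(|h|^2)$ with $H$ positive definite.
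\item[(H4)] No direction $h\neq0$ is trivial.
\end{enumerate}
The measures in (H2) are unique by (H1). Hypothesis (H2) is the one that excludes invariant cones, and it is required only at $\theta_0$.

Regard $\eta^*$ as a symmetric measure on the unit sphere, with density $f$ with respect to area. For $u\neq0$ and $v$ in $\R^d$ put
\[
N(u,v)=\frac1{|u|}\int_{S^{d-1}\cap u^\perp}|\langle w,v\rangle|\,f(w)\,dw,
\]
where $dw$ is $(d-2)$-dimensional area (counting measure if $d=2$). Define
\begin{equation}\label{eq:kappa}
\alpha_n(h)=\iint N(A^nu,\partial_hA^nu)\,d\eta(u)\,d\nu(y),\qquad
\kappa(h)=\pi^2\lim_{n\to\infty}\frac{\alpha_n(h)}n .
\end{equation}
The number $\alpha_n(h)$ is the Kac--Rice expression for the density at $t=0$ of the zeros of $t\mapsto\langle w,A^n_{\theta_0+th}u\rangle$, when $u$ and $w$ have laws $\eta$ and $\eta^*$. So $\kappa/\pi^2$ plays the role of a density of states.

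In Theorems~\ref{thm:A} and~\ref{thm:B}, $\hat\theta_n=\hat\theta_n(y)$ is any measurable choice with $\ell_n(\hat\theta_n,y)\leqslant\inf_\Theta\ell_n(\cdot,y)+1$.

\begin{maintheorem}\label{thm:A}
Assume (H1)--(H4). The limit $\kappa$ exists and is a norm on $\R^p$. There is a continuous centered Gaussian field $W$ on $\R^p$ with
\[
W(0)=0,\qquad \E\,(W(h)-W(h'))^2=\kappa(h-h').
\]
Almost surely $W(h)-\frac12\langle Hh,h\rangle$ has a unique maximum point $h_*$, which is nonzero, and
\[
n^{1/3}(\hat\theta_n-\theta_0)\longrightarrow h_*\quad\text{in distribution.}
\]
If $p=1$ then $h_*$ has the law of $(4\kappa(1)/H^2)^{1/3}\,\mathcal C$. Here $\mathcal C$ is Chernoff's random variable, the maximum point of a standard two-sided Brownian motion minus $t^2$.
\end{maintheorem}

We say that an event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\begin{maintheorem}\label{thm:B}
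Assume (H1)--(H4). There is $C>0$ such that, for every $\eps>0$, with high probability
\[
\Pi_n\big(B(\hat\theta_n,n^{-1+\eps})\mid y\big)\geqslant1-\frac1n
\qquad\text{and}\qquad
\Pi_n\big(B(\theta,r)\mid y\big)\leqslant C(nr)^p\ \text{ for all }\theta,r .
\]
\end{maintheorem}

It follows that the image of $\Pi_n(\cdot\mid y)$ under $\theta\mapsto n^{1/3}(\theta-\theta_0)$ converges in distribution to the \emph{random Dirac mass} $\delta_{h_*}$. Moreover, the smallest ball around $\hat\theta_n$ with a prescribed posterior mass less than one contains $\theta_0$ with probability tending to zero.

If one looks for the most stable system instead, the natural loss has the opposite sign. Cancellations in the product are then rewarded, and the learning rate matters. For $d=2$ and $p=1$, call the family \emph{monotone} if $\det A_\theta(a)>0$ and $\frac d{d\theta}\arg(A_\theta(a)u)>0$ for all $\theta$, $a$ and $u\ne0$. Let $\lambda_2$ denote the second Lyapunov exponent.

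\begin{maintheorem}\label{thm:C}
Replace \eqref{eq:loss} by $\ell_n=\beta\varphi_n+O(1)$. Assume that (H1) and (H2) hold at every point of $\Theta$, with uniformly bounded densities.
\begin{enumerate}
\item[(a)] Let $\beta<1$, and assume (H4) and that $-\lambda$ satisfies (H3). Then there are estimators $\hat\theta_n$ such that $n^{1/3}(\hat\theta_n-\theta_0)\to h_*$ in distribution and, for each $\eps>0$, $\Pi_n(B(\hat\theta_n,n^{-1+\eps})\mid y)\to1$ in probability.
\item[(b)] Let $\beta\geqslant1$, $d=2$, $p=1$, and let the family be monotone. Then $\Pi_n(U\mid y)\to1$ in probability for every neighborhood $U$ of the set of minimizers of
\[
(\beta+1)\lambda+(\beta-1)\lambda_2 .
\]
\end{enumerate}
\end{maintheorem}

Example~\ref{ex:wrong} shows that consistency can fail for every $\beta>1$. The lower bound in the proof of (b) rests on the cancellation theorem of \cite{GK}.

\begin{remark}
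We do not treat singular Furstenberg measures or dependent sampling. We also leave open whether the factor $n^\eps$ in Theorem~\ref{thm:B} can be replaced by any sequence tending to infinity, if one only asks for mass tending to one.
\end{remark}

\section{Examples}\label{sec:ex}

We use two elementary facts. First, $\mathfrak{so}(d)$ is a maximal subalgebra of $\mathfrak{sl}(d,\R)$. Hence a closed subgroup of $PGL(d,\R)$ that contains the rotations and a non-conformal matrix contains $PSL(d,\R)$. Second, for $M\in SL(2,\R)$ the average of $\log|Mu|$ over the unit circle is $\frac12\log\frac14(\|M\|_{HS}^2+2)$. Let $R_\phi$ be the rotation of the plane by $\phi$.

\begin{example}
The following variant of the cocycle in \cite{LLV} has explicit constants. Let $\phi$ be uniform on the circle and
\[
A_\theta(\phi)=R_\phi\,MR_\theta M,\qquad M=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\theta\in[-1,1].
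\]
Then $\eta$ is uniform and $\eta^*$ is a projective image of it, so (H1) and (H2) hold. One finds $\lambda(\theta)=\frac12\log\frac14(49-45\sin^2\theta)$, so $\theta_0=0$ and $H=45/49$. Every factor turns vectors in the same direction as $\theta$ grows. Hence formula \eqref{eq:goldie} below reduces to $\kappa(1)=\pi^2\alpha_1(1)$. Averaging over $\phi$ shows that $\pi\alpha_1(1)$ is the mean over the circle of the angular speed $|Mu|^2/|M^2u|^2$, which is $2/7$. Thus $\kappa(1)=2\pi/7$, hypothesis (H4) holds by Proposition~\ref{pr:kappa}, and
\[
n^{1/3}\hat\theta_n\longrightarrow14\,(\pi/2025)^{1/3}\,\mathcal C .
\]
\end{example}

Finitely supported laws with smooth Furstenberg measures were constructed by Bourgain \cite{Bourgain} and by Benoist and Quint \cite{BQ}. The next example borrows the idea of using a spectral gap for rotations.

\begin{example}[Finite alphabets]\label{ex:finite}
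Let $D_1(\theta),\dots,D_J(\theta)\in GL(3,\R)$ be analytic. Suppose that at every $\theta$ some $D_j$ is not conformal and, for every direction $h\ne0$, some $(\partial_hD_j)D_j^{-1}$ is not scalar. Suppose also that
\[
\lambda_{\rm iso}(\theta)=\frac1J\sum_j\int_{S^2}\log|D_j(\theta)u|\,du
\]
has a unique maximum point, which is interior and nondegenerate. Here $du$ is normalized area. For every $\eps>0$ there are rotations $O_1,\dots,O_L$ whose averaging operator has norm at most $\eps$ on the functions of zero mean in $L^2(S^2)$ \cite{LPS}. Put $A_\theta(i,j)=O_iD_j(\theta)$, with $\nu_0$ uniform. \emph{If $\eps$ is small, then (H1)--(H4) hold at the maximum point of $\lambda$.}

Indeed, the $O_iO_{i'}^{-1}$ generate a dense subgroup of $SO(3)$. Otherwise they would fix a nonzero function of zero mean on $S^2$, contradicting $\eps<1$. This gives (H1). If $h$ is trivial, with $Z$ of trace zero, then $O_i^{-1}ZO_i$ is the traceless part of $(\partial_hD_j)D_j^{-1}+D_jZD_j^{-1}$, and so does not depend on $i$. Hence $Z$ commutes with $SO(3)$ and vanishes. All the $(\partial_hD_j)D_j^{-1}$ are then scalar, so $h=0$. This gives (H4).

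Let $T$ be the averaging operator minus the projection on constants. It commutes with the Laplacian, so its norm is at most $\eps$ on each Sobolev space $H^s(\mathbb{RP}^2)$. Let $K_\theta$ be the average of the push-forward operators of the $D_j(\theta)$ on densities. Its $\theta$-derivatives of order $k$ are bounded from $H^s$ to $H^{s-k}$. For small $\eps$, the series
\[
f_\theta=\sum_{k\geqslant0}(TK_\theta)^k1
\]
equals $1+O(\eps)$ in $H^4\subset C^2$, and its $\theta$-derivatives of orders one to three are $O(\eps)$ in $L^2$. It is a stationary probability density, hence the density of $\eta$. In the same way the matrices $O_i^TD_j^T$ have a positive $C^2$ stationary density, and the average of its images under the $D_j^T$ is the density of $\eta^*$. This gives (H2). Finally, by Furstenberg's formula, $\lambda(\theta)=\frac1J\sum_j\int\log|D_j(\theta)u|f_\theta(u)\,du$ is $O(\eps)$-close to $\lambda_{\rm iso}$ in $C^2$, which gives (H3).
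\end{example}

\begin{example}[Ordinary Bayesian inference]
In Example~\ref{ex:finite} take $\Theta=[\frac\pi8,\frac{3\pi}8]$, $J=2$ and
\[
D_1(\theta)=\cos\diag(\theta+t,\theta,\theta-t),\qquad D_2(\theta)=\sin\diag(\theta+t,\theta,\theta-t).
\]
For $t=0$ we have $\lambda_{\rm iso}=\frac12\log(\sin\theta\cos\theta)$, and the assumptions hold for small $t>0$. Since $D_1^2+D_2^2=I$, the formula
\[
\mu_\theta[y_1\dots y_n]=\frac{\|A^n_\theta\|_{HS}^2}{3L^n}
\]
defines a shift-invariant probability measure on $2L$ symbols. It is a Kusuoka measure \cite{Kusuoka}, and it is also the law of the outcomes of repeated measurements on a three-level quantum system. The likelihood is analytic in $\theta$, and all one-step conditional probabilities are bounded away from zero.

The ordinary Bayes posterior of this model is \eqref{eq:post} with $\beta=2$. For independent uniform data, $\theta_0$ is the unique minimizer of the relative entropy of $\nu$ with respect to $\mu_\theta$, and the Hessian there is nondegenerate. Nevertheless the maximum likelihood estimator has cube root asymptotics, and the conclusion of the misspecified Bernstein--von Mises theorem is false.
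\end{example}

\begin{example}[Convergence to a wrong parameter]\label{ex:wrong}
For $\theta\in[1,2]$ and uniform $\phi$ let
\[
A_\theta(\phi)=\frac{e^{(\theta-3/2)^2}}{\cosh\theta}\,R_{\phi+2\theta}\diag(e^\theta,e^{-\theta}).
\]
This family is monotone, with $\lambda=(\theta-\frac32)^2$ and $\lambda_2=\lambda-2\log\cosh\theta$, and both parts of Theorem~\ref{thm:C} apply. For $\beta\leqslant1$ the posterior converges to $\delta_{3/2}$. For $\beta>1$ it converges to the Dirac mass at the minimizer of $\beta(\theta-\frac32)^2-(\beta-1)\log\cosh\theta$, which is larger than $\frac32$.
\end{example}

\section{Preliminaries}\label{sec:prelim}

In this section we assume (H1) and (H2), and take $\theta_0=0$. We extend $y$ to a two-sided independent sequence and write $\E$ for expectation. Inside an expectation, $A_\theta$ means $A_\theta(a)$ for an independent symbol $a$, the same for all values of $\theta$. Functions on $\RP$ are identified with even functions of degree zero on $\R^d\setminus\{0\}$, and $P_\theta F(u)=\E F(A_\theta u)$. The positive constants $c,C$ may change from line to line and do not depend on $n$.

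\subsection{Contraction on projective space}

Let $\dist(u,v)=|u\wedge v|/(|u||v|)$. By (H1) and the theorem of Goldsheid and Margulis \cite{GM}, the semigroup generated by the $A(a)$ is strongly irreducible and proximal. Le Page's theorem \cite[Part A, Proposition V.2.3]{BL} then gives $\gamma\in(0,1)$ and $k_0$ such that
\[
\sup_{\dist(u,v)>0}\E\Big(\frac{\dist(A^{k_0}u,A^{k_0}v)}{\dist(u,v)}\Big)^\gamma<1 .
\]
The ratio depends continuously on the matrix, uniformly in $u,v$. Hence there are $r_0>0$ and $\rho<1$ with
\begin{equation}\label{eq:lepage}
\E\dist(A^k_\theta u,A^k_\theta v)^\gamma\leqslant C\rho^k\dist(u,v)^\gamma\qquad(k\geqslant0,\ |\theta|\leqslant r_0).
\end{equation}
We decrease $r_0$ whenever needed. For $|\theta|\leqslant r_0$ the stationary measure $\eta_\theta$ is unique, and Furstenberg's formula $\lambda(\theta)=\int\E\log(|A_\theta u|/|u|)\,d\eta_\theta(u)$ holds. Also by \eqref{eq:lepage}, there is a stationary chain $u_k=A(y_k)u_{k-1}$ in $\RP$, $k\in\mathbb Z$, in which $u_k$ is a function of $(y_j)_{j\leqslant k}$.

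We need a version of \eqref{eq:lepage} with $\gamma=1$. It comes from the Crofton distance
\[
\cro(u,v)=\eta^*\{w:\langle w,u\rangle\langle w,v\rangle<0\},
\]
a device familiar for random maps of the circle \cite{KN}. By (H2) this is a metric on the sphere comparable to the angle, and $N(u,v)=\lim_{t\downarrow0}\cro(u,u+tv)/t$. The function $N$ is locally Lipschitz. It defines a Finsler norm $\|\cdot\|$ on $\RP$, comparable to the Riemannian one, where $(u,v)$ represents the velocity of $t\mapsto u+tv$. Stationarity of $\eta^*$ gives
\begin{equation}\label{eq:mart}
\E\cro(Au,Av)=\cro(u,v),\qquad \E N(Au,Av)=N(u,v).
\end{equation}
Another consequence of (H2) is that, for matrices $g$ near the identity,
\begin{equation}\label{eq:RN}
\frac{d(g^T)_*\eta^*}{d\eta^*}=1+O(\|g-I\|).
\end{equation}

\begin{lemma}\label{le:crofton}
If $|\theta|,|\theta'|\leqslant\delta\leqslant r_0$ and $k\leqslant1/\delta$, then
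\[
\E\dist(A^k_\theta u,A^k_{\theta'}v)\leqslant C\big(\dist(u,v)+k|\theta-\theta'|\big).
\]
\end{lemma}

\begin{proof}
By the triangle inequality, \eqref{eq:RN} with $g=A_\theta A^{-1}$, and \eqref{eq:mart},
\[
\E\cro(A_\theta u,A_{\theta'}v)\leqslant(1+C\delta)\cro(u,v)+C|\theta-\theta'| .
\]
Choose representatives with $\langle u,v\rangle\geqslant0$ and iterate.
\end{proof}

\subsection{The density of zeros}

\begin{proposition}\label{pr:kappa}
The limit $\kappa$ in \eqref{eq:kappa} exists and is a seminorm, and
\begin{equation}\label{eq:alpha}
\pi^2\big(\alpha_{l+1}(h)-\alpha_l(h)\big)=\kappa(h)+O(\rho^l|h|).
\end{equation}
Moreover, $\kappa(h)=0$ if and only if $h$ is trivial.
\end{proposition}

\begin{proof}
Let $X_a$ be the vector field on $\RP$ generated by the matrix $(\partial_hA(a))A(a)^{-1}$. For $j\geqslant0$, let $\Delta_{k,j}$ be the tangent vector at $u_k$ obtained from $X_{y_{k-j}}(u_{k-j})$ by applying the derivative of the projective map $A(y_k)\cdots A(y_{k-j+1})$. The infinitesimal form of \eqref{eq:lepage} gives $\E\|\Delta_{k,j}\|^\gamma\leqslant C\rho^j|h|^\gamma$. So the sums $D_k^l=\sum_{j<l}\Delta_{k,j}$ converge to a stationary process $D_k$, and
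\begin{equation}\label{eq:rec}
D_k=A(y_k)_*D_{k-1}+X_{y_k}(u_k),\qquad \E\|D_k-D_k^l\|^\gamma\leqslant C\rho^l|h|^\gamma .
\end{equation}
By the chain rule $\alpha_l=\E\|D_{-1}^l\|$, and by \eqref{eq:mart} this equals $\E\|D_0^{l+1}-\Delta_{0,0}\|$. Hence
\[
\alpha_{l+1}-\alpha_l=\E\big[\|D_0^{l+1}\|-\|D_0^{l+1}-\Delta_{0,0}\|\big].
\]
The function $D\mapsto\|D\|-\|D-\Delta_{0,0}\|$ is $2$-Lipschitz and bounded by $C|h|$. So it is $\gamma$-H\"older with constant $C|h|^{1-\gamma}$, and \eqref{eq:rec} proves \eqref{eq:alpha} with
\begin{equation}\label{eq:goldie}
\kappa(h)=\pi^2\,\E\big[\|D_0\|-\|D_0-\Delta_{0,0}\|\big].
\end{equation}
(This has the form of Goldie's tail constant for random affine recursions \cite{Goldie}.) Each $\alpha_l$ is a seminorm, hence so is $\kappa$.

If $h$ is trivial, then $\partial_hA^l$ is $ZA^l-A^lZ$ plus a multiple of $A^l$. By \eqref{eq:mart} the sequence $\alpha_l(h)$ is bounded, so $\kappa(h)=0$.

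Conversely, suppose that $\kappa(h)=0$. By \eqref{eq:alpha} the sequence $\alpha_l(h)$ is bounded, and Fatou's lemma gives $\E\|D_0\|<\infty$. Let $D_0'$ be a conditionally independent copy of $D_0$ given $u_0$, with $(u_0,D_0,D_0')$ independent of $(y_k)_{k\geqslant1}$. Evolve it by the recursion \eqref{eq:rec}. The variables $\|D_k\|$ and $\|D_k'\|$ all have the same integrable law, so the $\|D_k-D'_k\|$ are uniformly integrable. They tend to zero in probability by \eqref{eq:lepage}, and their mean is constant by \eqref{eq:mart}. Therefore $D_0=D_0'$ almost surely. This means that $D_0=X(u_0)$ for a measurable vector field $X$.

Since $\eta$ has a continuous positive density, $X$ is integrable with respect to volume. By \eqref{eq:rec},
\[
X-A(a)_*X=X_a\quad\text{in }L^1
\]
for almost every $a$, and by continuity for every $a$. Let $\mathfrak p\cong\mathfrak{sl}(d,\R)$ be the space of vector fields generated by matrices. The set $G=\{g:X-g_*X\in\mathfrak p\}$ is a closed subgroup of $PGL(d,\R)$, so it contains $PSL(d,\R)$ by (H1). By Weyl's theorem, the finite-dimensional representation of $G$ on $\mathfrak p+\R X$ is completely reducible. As $G$ acts trivially on the quotient by $\mathfrak p$, there is $Z\in\mathfrak p$ such that $X-Z$ is $G$-invariant. Thus $X_a=Z-A(a)_*Z$ for all $a$, which says that $h$ is trivial.
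\end{proof}

\subsection{A variance identity}

With $w$ on the unit sphere, define
\[
\Phi(u)=\int\log|\langle w,u\rangle|\,d\eta^*(w),\qquad
V(u,v)=\Var_{w\sim\eta^*}\Big(\log\frac{|\langle w,u\rangle|}{|\langle w,v\rangle|}\Big).
\]
Rotating $u$ amounts to rotating the density $f$. Hence $\Phi(u)-\log|u|$ is a $C^2$ function on $\RP$. By stationarity $P_0\Phi-\Phi$ is the constant $\int\E\log|A^Tw|\,d\eta^*(w)$, and integration against $\eta$ shows that this constant is $\lambda(0)$. The function $V$ is bounded on $\RP\times\RP$.

\begin{lemma}\label{le:V}
The following hold.
\begin{enumerate}
\item[(a)] $\Var\big(\Phi(Au)-\Phi(Av)\big)=V(u,v)-\E V(Au,Av)$.
\item[(b)] $V(u,u+v)=\pi^2N(u,v)+O(|v|^{3/2})$ for $|u|=1$ and $|v|\leqslant\frac12$.
\item[(c)] $|V(gu,gv)-V(u,v)|\leqslant C\|g-I\|\dist(u,v)$ for $g$ near $I$, and $V$ is Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a$ and $w$ be independent. By stationarity, $\log|\langle w,A(a)u\rangle/\langle w,A(a)v\rangle|$ has variance $V(u,v)$. Decompose this variance by conditioning on $a$.

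(b) After rescaling $u+v$, at the cost of an error $O(|v|^2)$ in $N$, we may assume that $v=te$ with $t>0$ and $e\perp u$ a unit vector. The polar angle of the projection of $w$ on the plane of $u$ and $e$ has a density that is bounded in $C^1$, uniformly in $u,e$. So the ratio $-\langle w,u\rangle/\langle w,e\rangle$ has a uniformly bounded and Lipschitz density $\varpi$. Since $\cro(u,u+te)=\int_0^t\varpi$, we have $\varpi(0)=N(u,e)$. The second moment of the logarithm in the definition of $V$ is
\[
\int_\R\log^2\Big|1-\frac tx\Big|\,\varpi(x)\,dx
=t\int_\R\log^2\Big|1-\frac1x\Big|\,\varpi(tx)\,dx
=\pi^2t\,\varpi(0)+O(t^{3/2}).
\]
Here we used $|\varpi(tx)-\varpi(0)|\leqslant C|tx|^{1/2}$ and $\int\log^2|1-1/x|\,dx=\pi^2$. The latter holds because $-\frac1\pi\log|1-1/x|$ is the Hilbert transform of $\mathbf 1_{[0,1]}$. The first moment is $\Phi(u)-\Phi(u+te)=O(t)$, and (b) follows.

(c) By (b) and boundedness, $V\leqslant C\dist$. The number $V(gu,gv)$ is the variance of the same function as in $V(u,v)$, taken under $(g^T)_*\eta^*$. A variance is a minimum of mean squares, so \eqref{eq:RN} gives $V(gu,gv)=(1+O(\|g-I\|))V(u,v)$. This is the first claim.

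Now compare $V(u,v)$ with $V(u,v')$. If $\dist(v,v')\geqslant c\dist(u,v)$, both are $O(\dist(v,v'))$. Otherwise there is $g$ that fixes the line of $u$, sends the line of $v$ to that of $v'$, and satisfies $\|g-I\|\leqslant C\dist(v,v')/\dist(u,v)$. The first claim then gives the Lipschitz bound.
\end{proof}

\subsection{Additive approximation of the loss}

From now on $n$ is large and
\[
m=\lceil\log^2n\rceil,\qquad\delta=n^{-1/10}.
\]
We write $x\lesssim x'$ for $x\leqslant Cm^Cx'$, and $\epsilon_n$ for any quantity that is uniformly $O(n^{-K})$ for every $K$. For $|\theta|\leqslant r_0$ define
\[
\psi_\theta=P_\theta\Phi-P_0\Phi,\qquad
\Phi_\theta=\Phi+\sum_{j<m}P_\theta^j\psi_\theta,\qquad
F_\theta(a,u)=\Phi_\theta(A_\theta(a)u)-P_\theta\Phi_\theta(u).
\]
By \eqref{eq:lepage}, the $\gamma$-H\"older constant of $P^j_\theta\psi_\theta$ is $O(\rho^j)$. Thus $\Phi_\theta(u)-\log|u|$ has uniformly bounded oscillation, and the functions $F_\theta(a,\cdot)$ on $\RP$ are uniformly bounded and $\gamma$-H\"older. Furstenberg's formula gives $\int\psi_\theta\,d\eta_\theta=\lambda(\theta)-\lambda(0)$, so
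\begin{equation}\label{eq:poisson}
P_\theta\Phi_\theta-\Phi_\theta=\lambda(0)+P_\theta^m\psi_\theta=\lambda(\theta)+O(\rho^m).
\end{equation}
In particular $\lambda$ is continuous near $0$. Let $e_1,\dots,e_d$ be the standard basis and put
\begin{gather*}
u_k^\theta=A_\theta(y_k)\cdots A_\theta(y_{k-m+1})e_1,\qquad
\xi_k(\theta)=F_\theta(y_k,u_{k-1}^\theta),\\
S(\theta)=\sum_{k=1}^n\xi_k(\theta),\qquad \Psi(\theta)=n\lambda(\theta)+S(\theta).
\end{gather*}
The $\xi_k(\theta)$ are stationary, uniformly bounded martingale differences, and $\xi_k$ depends only on $y_{k-m},\dots,y_k$.

\begin{lemma}\label{le:approx}
For each $|\theta|\leqslant r_0$, with probability $1-\epsilon_n$,
\[
|\varphi_n(\theta)-\Psi(\theta)|\leqslant Cm\qquad\text{and}\qquad|S(\theta)|\leqslant m\sqrt n .
\]
\end{lemma}

\begin{proof}
Telescoping $\Phi_\theta(A_\theta^ke_i)$ and using \eqref{eq:poisson} gives
\[
\log|A_\theta^ne_i|=n\lambda(\theta)+\sum_{k=1}^nF_\theta(y_k,A_\theta^{k-1}e_i)+O(1).
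\]
For $k>m$, the $k$th term differs from $\xi_k(\theta)$ by $O(\rho^m)$ in $L^1$, by \eqref{eq:lepage}. Since $\varphi_n(\theta)=\max_i\log|A^n_\theta e_i|+O(1)$, the first bound follows from Markov's inequality. The second follows from Azuma's inequality.
\end{proof}

The next result is the source of the Brownian behavior: the variance of an increment is of \emph{first} order in the increment of the parameter.

\begin{proposition}\label{pr:var}
There is $c_0>0$ such that, for $|\theta|,|\theta'|\leqslant\delta$ and $s=|\theta-\theta'|$:
\begin{enumerate}
\item[(a)] $\E|\xi_1(\theta)-\xi_1(\theta')|\lesssim s$;
\item[(b)] $\E(\xi_1(\theta)-\xi_1(\theta'))^2=\kappa(\theta-\theta')+O(n^{-c_0}s)+\epsilon_n$;
\item[(c)] if $\lambda$ or $-\lambda$ satisfies (H3), then $|\lambda(\theta)-\lambda(\theta')|\lesssim\delta s+\epsilon_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: freezing the observable.} The function $(\theta,u)\mapsto\Phi(A_\theta(a)u)-\Phi(A(a)u)$ is $C^2$ and vanishes at $\theta=0$. Its values at $(\theta,u)$ and $(\theta',v)$ therefore differ by at most $C(\delta\dist(u,v)+s)$. The same is true of its mean $\psi_\theta(u)$ and, by Lemma~\ref{le:crofton}, of $P_\theta^j\psi_\theta(u)$ for $j\leqslant m$. Hence
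\begin{equation}\label{eq:freeze}
F_\theta(a,u)-F_{\theta'}(a,v)=F_0(a,u)-F_0(a,v)+O\big(m(\delta\dist(u,v)+s)\big).
\end{equation}
From now on let $u=u_0^\theta$, $v=u_0^{\theta'}$ and $a=y_1$. By Lemma~\ref{le:crofton}, $\E\dist(u,v)\leqslant Cms$. As $F_0$ is Lipschitz, (a) follows. Since $\dist^2\leqslant\dist$ and $s\leqslant2\delta$, the main term in \eqref{eq:freeze} has $L^2$ norm $\lesssim\sqrt s$ and the error has $L^2$ norm $\lesssim\sqrt{\delta s}$. It is thus enough to prove (b) for the second moment of the main term. By Lemma~\ref{le:V}(a), this moment is
\[
Q=\E\big[V(u,v)-V(Au,Av)\big].
\]

\emph{Step 2: stationarity.} By \eqref{eq:lepage}, the pair $(A_\theta u,A_{\theta'}v)$ is at mean distance $\epsilon_n$ from $(u_1^\theta,u_1^{\theta'})$, which has the law of $(u,v)$. By Lemma~\ref{le:V}(c), $\E|V(A_\theta u,A_\theta v)-V(Au,Av)|\leqslant Cm\delta s$. Therefore
\[
Q=\E J(u,v)+O(m\delta s)+\epsilon_n,\quad\text{where }J(u,v)=V(A_\theta u,A_{\theta'}v)-V(A_\theta u,A_\theta v).
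\]
Because $V$ is Lipschitz, $J$ is Lipschitz and $|J|\leqslant Cs$ everywhere. This bound is the gain from the identity: the rare event that $u$ and $v$ are far apart no longer matters.

\emph{Step 3: linearization.} Let $l=\lfloor c_1\log n\rfloor$, with $c_1$ to be chosen. In this step $A_\theta^l$ is the product over the symbols $y_{-l+1},\dots,y_0$, and $A_\theta^{l+1}=A_\theta(y_1)A_\theta^l$. As points of $\RP$, we have $u=A_\theta^lz$ and $v=A^l_{\theta'}z'$, where $z$ and $z'$ are unit vectors that depend on earlier symbols. Lemma~\ref{le:crofton} and \eqref{eq:lepage} give
\[
\E\dist(z,z')\leqslant Cms,\qquad\E\dist(z,u_{-l})\leqslant Cm\delta .
\]
Put $\tilde v=A^l_{\theta'}z$. The function $J$ is $\gamma$-H\"older with constant $Cs^{1-\gamma}$, so
\[
\E|J(u,v)-J(u,\tilde v)|\leqslant Cs^{1-\gamma}\rho^l(ms)^\gamma\leqslant Cm\rho^ls .
\]
The products of length $l$ or $l+1$, their inverses, and their first two derivatives in $\theta$ are bounded by $C^l$. Let $h=\theta'-\theta$. If $c_1$ is small, Taylor's formula and Lemma~\ref{le:V}(b) yield
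\begin{align*}
J(u,\tilde v)&=V(A_\theta^{l+1}z,A_{\theta'}^{l+1}z)-V(A_\theta^{l+1}z,A_\theta A_{\theta'}^lz)\\
&=\pi^2N\big(A^{l+1}u_{-l},\partial_hA^{l+1}u_{-l}\big)-\pi^2N\big(A^{l+1}u_{-l},A\,\partial_hA^lu_{-l}\big)\\
&\qquad+O\big(C^ls\,(\delta^{1/2}+\dist(z,u_{-l}))\big).
\end{align*}
By \eqref{eq:mart}, the middle line has expectation $\pi^2(\alpha_{l+1}(h)-\alpha_l(h))$. Choose $c_1$ so that $C^l\leqslant\delta^{-1/4}$. Then \eqref{eq:alpha} gives $Q=\kappa(h)+O(ms(\rho^l+\delta^{1/4}))+\epsilon_n$, which proves (b).

\emph{Step 4: the Lyapunov exponent.} By \eqref{eq:poisson}, $\lambda(\theta)-\lambda(\theta')=\E[\psi_\theta(u)-\psi_{\theta'}(v)]+\epsilon_n$. Replacing $v$ by $u$ costs $O(m\delta s)$. Since $\psi$ is $C^2$ and $\E\dist(u,u_0^0)\leqslant Cm\delta$, we obtain
\[
\lambda(\theta)-\lambda(\theta')=\langle\Gamma,\theta-\theta'\rangle+O(m\delta s)+\epsilon_n,
\qquad\Gamma=\E\,(\nabla_\theta\psi_\theta|_{\theta=0})(u_0^0).
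\]
Taking $\theta'=0$ and $|\theta|=\delta$, and using $\lambda(\theta)-\lambda(0)=O(\delta^2)$, we find $|\Gamma|\leqslant Cm\delta$. This proves (c).
\end{proof}

\subsection{Discretization of the parameter}

The loss may have deep and narrow spikes, so Lemma~\ref{le:approx} cannot be made uniform in $\theta$. We work instead on the grid
\[
\Lambda=\Theta\cap n^{-4}\mathbb Z^p,
\]
and let $[\theta]$ be a point of $\Lambda$ nearest to $\theta$. With high probability, Lemma~\ref{le:approx} holds at all points of $\Lambda\cap B(0,r_0)$ simultaneously.

\begin{lemma}\label{le:max}
Let $r\geqslant1/n$.
\begin{enumerate}
\item[(a)] Consider at most $n^C$ pairs $\theta,\theta'\in B(0,\delta)$ with $|\theta-\theta'|\leqslant Cr$. The maximum of $|S(\theta)-S(\theta')|$ over these pairs is $\lesssim\sqrt{nr}$, both in expectation and with high probability.
\item[(b)] If $B\subset B(0,\delta)$ is a ball of radius $r$ and $q\geqslant2$ is fixed, the oscillation of $S$ on $\Lambda\cap B$ has $L^q$ norm at most $C_q(\sqrt{nr}+m^2)$.
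\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\geqslant\max(|\theta-\theta'|,n^{-5})$, and cut the sum $S(\theta)-S(\theta')$ into blocks of length $m$. Each block is centered and bounded by $Cm$. Its variance is at most $Cms$, by orthogonality and Proposition~\ref{pr:var}(b). The even blocks are independent, and so are the odd ones. Bernstein's inequality gives
\[
\|S(\theta)-S(\theta')\|_{L^q}\leqslant C(\sqrt{qns}+qm)\qquad\text{for all }q\geqslant2 .
\]
The $L^q$ norm of the maximum of $M$ variables is at most $e$ times the largest of their $L^{q+\log M}$ norms. This proves (a). For (b), chain along $r2^{-j}$-nets of $\Lambda\cap B$. There are $O(\log n)$ levels, with $O(2^{jp})$ links at level $j$. The total is at most $C_q\sum_{1\leqslant j\leqslant C\log n}(\sqrt{jnr2^{-j}}+jm)$.
\end{proof}

\begin{lemma}\label{le:poly}
For large $n$, every $y$ and every $|\theta|\leqslant r_0/2$:
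\begin{enumerate}
\item[(a)] there is $\theta'\in\Lambda\cap B(\theta,1/n)$ with $\varphi_n(\theta)\leqslant\varphi_n(\theta')+1$;
\item[(b)] if $\theta$ maximizes $\varphi_n$ on $\Theta$, then $\varphi_n\geqslant\varphi_n(\theta)-1$ on $B(\theta,c/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $A^n_\theta$ has norm at most $e^{Cn}$ on the complex polydisc of radius $4r_0$, and at least $e^{-Cn}$ at real points. So its Taylor polynomial $T$ of degree $Kn$, for a large fixed integer $K$, satisfies $\|T(\theta)-A^n_\theta\|\leqslant\frac1{10}\|A^n_\theta\|$ on $B(0,r_0)$. Apply the classical inequalities for derivatives of polynomials to $\langle w,Tu\rangle$ along coordinate lines. Markov's gives $\|\nabla T\|\leqslant Cn^3\sup_B\|T\|$ on $B=B(\theta,1/n)$, and (a) follows because the mesh of $\Lambda$ is $n^{-4}$. Bernstein's gives $\|\nabla T\|\leqslant Cn\sup_{B(0,r_0)}\|T\|$ on $B(0,3r_0/4)$, and (b) follows.
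\end{proof}

\section{Proof of the main results}\label{sec:proofs}

Set
\[
\Lambda_0=\Lambda\cap B(0,n^{-1/5}),\qquad
\mathcal N(t)=\Big\{\theta\in\Lambda_0:\Psi(\theta)\geqslant\max_{\Lambda_0}\Psi-t\Big\}.
\]

\begin{lemma}\label{le:reduce}
Assume (H1)--(H3) and \eqref{eq:loss}. With high probability, every point of
\[
\mathcal M_n=\Big\{\theta\in\Theta:\varphi_n(\theta)\geqslant\max_\Theta\varphi_n-m\Big\}
\]
is within $1/n$ of $\mathcal N(Cm)$, and the density of $\Pi_n(\cdot\mid y)$ is at most $Cn^pe^{\beta(\varphi_n(\theta)-\max\varphi_n)}$.
\end{lemma}

\begin{proof}
For each $\theta\ne0$ there is $k$ with $\E\varphi_k(\theta)<k\lambda(0)$. By continuity, $\E\sup_U\varphi_k<k\lambda(0)$ for some neighborhood $U$ of $\theta$. By sub-additivity and the law of large numbers, $\limsup\frac1n\sup_U\varphi_n<\lambda(0)=\lim\frac1n\varphi_n(0)$ almost surely. A finite cover shows that $\mathcal M_n\subset B(0,r_0/2)$ with high probability.

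Given $\theta\in\mathcal M_n$, take $\theta'$ from Lemma~\ref{le:poly}(a). By Lemma~\ref{le:approx}, $\Psi(\theta')\geqslant\max_{\Lambda_0}\Psi-Cm$. Comparing with $\Psi(0)$ and using (H3) gives $cn|\theta'|^2\leqslant3m\sqrt n$. Hence $\theta'\in\Lambda_0$, and so $\theta'\in\mathcal N(Cm)$. Finally, by Lemma~\ref{le:poly}(b), the denominator in \eqref{eq:post} is at least $cn^{-p}e^{\beta\max\varphi_n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

By Proposition~\ref{pr:kappa} and (H4), $\kappa$ is a norm. Given the estimates of Section~\ref{sec:prelim}, we can follow the scheme of Kim and Pollard \cite{KP}. Let
\[
W_n(h)=n^{-1/3}\big(S([n^{-1/3}h])-S(0)\big).
\]
By Proposition~\ref{pr:var}(b), $\E(W_n(h)-W_n(h'))^2\to\kappa(h-h')$. So the covariances converge and the field $W$ exists. It has a continuous version by Kolmogorov's criterion.

A fixed linear combination of values of $W_n$ is a sum $\sum_k\zeta_k$ of stationary $m$-dependent martingale differences, with $|\zeta_k|\leqslant Cn^{-1/3}$ and $n\E\zeta_1^2$ convergent. Moreover
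\[
\Var\sum_k\zeta_k^2\leqslant Cnm\,\E\zeta_1^4\leqslant Cmn^{-2/3}\longrightarrow0 .
\]
The martingale central limit theorem \cite{McLeish} gives convergence of the finite-dimensional distributions to those of $W$.

Next cover $B(0,R)$ by $O((R/t)^p)$ balls of radius $t$, and apply Lemma~\ref{le:max}(b) to the enlarged balls with some $q>2p$. This gives
\[
\limsup_{n\to\infty}\Big\|\sup_{|h|,|h'|\leqslant R,\ |h-h'|\leqslant t}|W_n(h)-W_n(h')|\Big\|_{L^q}\leqslant C_R\,t^{1/2-p/q}.
\]
Hence $W_n\to W$ in distribution, in the uniform norm on each compact set. By (H3), in the same sense,
\begin{equation}\label{eq:limit}
n^{-1/3}\big(\Psi([n^{-1/3}h])-\Psi(0)\big)\longrightarrow W(h)-\tfrac12\langle Hh,h\rangle .
\end{equation}

By scaling, $\E\sup_{|h|\leqslant R}|W(h)|=C\sqrt R$. The Borel--Cantelli lemma then shows that the limit in \eqref{eq:limit} tends to $-\infty$ as $|h|\to\infty$. A continuous Gaussian process whose increments have nonzero variance has almost surely at most one maximum point \cite[Lemma 2.6]{KP}. So $h_*$ is well defined. It is nonzero, because on a line through the origin $W$ is a Brownian motion, which exceeds any parabola at points arbitrarily close to $0$.

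For large $n$ we have $\hat\theta_n\in\mathcal M_n$. By Lemma~\ref{le:reduce} we may replace $\hat\theta_n$ by a point $\tilde\theta_n\in\mathcal N(Cm)$. Let $r=2^jn^{-1/3}\leqslant2n^{-1/5}$ with $j\geqslant0$. If $r/2<|\tilde\theta_n|\leqslant r$, then $S(\tilde\theta_n)-S(0)\geqslant cnr^2$. By Lemma~\ref{le:max}(b), this has probability at most
\[
\frac{C(\sqrt{nr}+m^2)}{nr^2}\leqslant C2^{-3j/2}.
\]
So $n^{1/3}\tilde\theta_n$ is tight. It maximizes the left side of \eqref{eq:limit}, up to $Cmn^{-1/3}\to0$, over sets that exhaust $\R^p$. The argmax theorem \cite[Theorem 3.2.2]{VW} gives $n^{1/3}\tilde\theta_n\to h_*$ in distribution. The formula for $p=1$ follows by Brownian scaling. \qed

\subsection{Proof of Theorem~\ref{thm:B}}

The limit \eqref{eq:limit} gives no information below the scale $n^{-1/3}$. To reach the scale $1/n$ we use integration by parts, as in the localization theory of Gaussian disordered systems \cite{BC}. Since $S$ is not Gaussian, we use an approximate version in the spirit of \cite{CH}, at a small auxiliary inverse temperature.

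Fix $0<\tau<\min(c_0,1/20)$ and put $b=n^{-\tau}$. Let $\langle\cdot\rangle$ denote the average over two independent points $\theta,\theta'$ of $\Lambda_0$, each drawn with weights proportional to $e^{b\Psi}$. Define
\[
G(r)=\E\big\langle\min\{1,\kappa(\theta-\theta')/r\}\big\rangle .
\]

\begin{lemma}\label{le:stein}
For $r\geqslant1/n$ one has $G(r)\lesssim(b\sqrt{nr})^{-1}+b$.
\end{lemma}

\begin{proof}
If $r\geqslant n^{-1/8}$, then $G(r)\leqslant Cn^{-1/5+1/8}\leqslant Cb$. So let $1/n\leqslant r\leqslant n^{-1/8}$. Fix a finite $\frac12$-net $\mathcal Z$, for the norm $\kappa$, of the sphere $\{\kappa=1\}$. For $z\in\mathcal Z$ put
\[
\zeta_k(\theta)=\xi_k(\theta)-\xi_k(\theta+rz),\qquad
\Sigma_z(\theta,\theta')=\E\big[\zeta_1(\theta)(\xi_1(\theta)-\xi_1(\theta'))\big].
\]
All the points involved lie in $B(0,\delta)$. By Proposition~\ref{pr:var}(a), $\E|\zeta_k(\theta)|\lesssim r$ and $|\Sigma_z|\lesssim r$.

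Let $T_k$ be the sum of the $\xi_j$ with $1\leqslant j\leqslant n$ and $|j-k|\leqslant2m$. Let $\langle\cdot\rangle_k$ be the average defined by $\Psi-T_k$ in place of $\Psi$. As $|T_k|\leqslant Cm$, expansion of $e^{bT_k}$ gives
\[
\langle\zeta_k(\theta)\rangle=\langle\zeta_k(\theta)\rangle_k
+b\big\langle\zeta_k(\theta)(T_k(\theta)-T_k(\theta'))\big\rangle_k
+O(b^2m^2)\langle|\zeta_k(\theta)|\rangle_k .
\]
The weights of $\langle\cdot\rangle_k$ do not depend on $y_{k-2m},\dots,y_{k+m}$. So the first term has mean zero, and the last has mean of absolute value $\lesssim b^2r$. In the middle term, consider the contribution of $\xi_j$.
\begin{itemize}
\item If $|j-k|>m$, its mean is zero, because $\zeta_k$ is centered and independent of the pair formed by $\xi_j$ and the weights.
\item If $|j-k|\leqslant m$, the pair $(\zeta_k,\xi_j)$ is independent of the weights. By orthogonality of martingale differences, only $j=k$ contributes.
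\end{itemize}
The middle term thus has mean $b\,\E\langle\Sigma_z\rangle_k$. The weights of the two averages differ by factors $1+O(bm)$, so
\[
\big|\E\langle\zeta_k(\theta)\rangle-b\,\E\langle\Sigma_z\rangle\big|\lesssim b^2r .
\]
Now sum over $k$. By Lemma~\ref{le:max}(a), $\E\langle S(\theta)-S(\theta+rz)\rangle\lesssim\sqrt{nr}$. Therefore
\begin{equation}\label{eq:upper}
\E\langle\Sigma_z\rangle\lesssim r\big((b\sqrt{nr})^{-1}+b\big).
\end{equation}

We turn to a lower bound. Write $x=\theta-\theta'$ and
\[
E_z(x)=\kappa(rz)+\kappa(x)-\kappa(x+rz)\in[0,2r].
\]
By polarization and Proposition~\ref{pr:var}(b), $2\Sigma_z=E_z(x)+O(n^{-c_0}(r+\kappa(x)))$. Since both $|\Sigma_z|$ and $E_z$ are $\lesssim r$, it follows that
\begin{equation}\label{eq:polar}
|2\Sigma_z-E_z(x)|\lesssim r\Big(n^{-c_0}+\min\Big\{1,\frac{\kappa(x)}{n^{c_0}r}\Big\}\Big).
\end{equation}
For $t=\kappa(x)>0$, choose $z\in\mathcal Z$ with $\kappa(z+x/t)\leqslant\frac12$. Then $\kappa(x+rz)\leqslant|r-t|+\frac12\min(r,t)$, so $E_z(x)\geqslant\min(r,t)$. As every $E_z$ is non-negative,
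\[
\sum_{z\in\mathcal Z}E_z(x)\geqslant\min\{r,\kappa(x)\}.
\]
Together with \eqref{eq:upper} and \eqref{eq:polar}, this gives
\[
G(r)\lesssim(b\sqrt{nr})^{-1}+b+G(n^{c_0}r).
\]
After at most $\lceil1/c_0\rceil$ iterations the radius exceeds $n^{-1/8}$, and the lemma follows.
\end{proof}

\begin{proposition}\label{pr:loc}
With high probability, $\mathcal N(n^\tau)$ has diameter at most $Cn^{-1+4\tau}$.
\end{proposition}

\begin{proof}
In this proof distances are measured with $\kappa$, and mass refers to the probability measure on $\Lambda_0$ proportional to $e^{b\Psi}$. Put $r_*=1/(nb^2)$ and $K=b^{-1/(5p)}$. By Lemma~\ref{le:max}(a) and Proposition~\ref{pr:var}(c), with high probability all pairs in $\Lambda_0$ at distance at most $r_*/K$ satisfy
\begin{equation}\label{eq:flat}
b\,|\Psi(\theta)-\Psi(\theta')|\leqslant Cm^C\big(K^{-1/2}+\delta/b\big)\leqslant1 .
\end{equation}
By Lemma~\ref{le:stein}, $G(Kr_*)\to0$. So with high probability some ball of radius $Kr_*$ has mass at least $\frac12$. The maximum point of $\Psi$ then has mass at least $c(Kr_*n^4)^{-p}$. On these events, \eqref{eq:flat} shows that the ball of radius $r_*/K$ around any point of $\mathcal N(1/b)$ has mass at least $cK^{-2p}$.

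Let $r=K^{10p}r_*=n^{-1+4\tau}$. If, on these events, two points of $\mathcal N(1/b)$ are at distance greater than $3r$, then $\langle\min\{1,\kappa(\theta-\theta')/r\}\rangle\geqslant cK^{-4p}$. But Lemma~\ref{le:stein} gives $G(r)\lesssim K^{-5p}$. By Markov's inequality, the probability of this is $\lesssim K^{-p}$, and so tends to zero.
\end{proof}

We now finish the proof of Theorem~\ref{thm:B}. Choose $\tau<\eps/4$. By Lemma~\ref{le:reduce} and Proposition~\ref{pr:loc}, with high probability $\hat\theta_n\in\mathcal M_n\subset B(\hat\theta_n,n^{-1+\eps})$. The density bound in Lemma~\ref{le:reduce} gives $\Pi_n(\Theta\setminus\mathcal M_n\mid y)\leqslant Cn^pe^{-\beta m}\leqslant1/n$. It also shows that the density is everywhere at most $Cn^p$, which is the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:C}}

Lemma~\ref{le:approx} and \eqref{eq:poisson} now apply near each point of $\Theta$. By compactness, $\lambda$ is continuous and, with high probability,
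\begin{equation}\label{eq:grid}
|\varphi_n-n\lambda|\leqslant2m\sqrt n\quad\text{on }\Lambda .
\end{equation}
It remains to understand the parameters between grid points at which the norm is abnormally small.

\begin{lemma}\label{le:neg}
Let $0<\beta<1$. With high probability, for all Borel sets $E\subset\Theta$,
\[
\int_Ee^{-\beta\varphi_n(\theta)}\,d\theta\leqslant n\sup_{\theta\in E}e^{-\beta\varphi_n([\theta])}.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem and Markov's inequality, it suffices to show that $\E\,e^{\beta(\varphi_n([\theta])-\varphi_n(\theta))}\leqslant C$ for all $\theta$. By H\"older's inequality we may assume $\beta\geqslant\frac12$. Let $\eta^*_\theta$ be the stationary measure of $A_\theta^T$, and put
\[
U(u,v)=\int\Big|\frac{\langle w,v\rangle}{\langle w,u\rangle}\Big|^\beta d\eta^*_\theta(w).
\]
Since the density is bounded and $\beta<1$, the function $U(u,v)$ is uniformly comparable to $(|v|/|u|)^\beta$. It is sub-additive in $v$, and $\E U(A_\theta u,A_\theta v)=U(u,v)$ by stationarity. Hence
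\[
\E U(A_\theta u,A_{[\theta]}v)\leqslant(1+Cn^{-4\beta})U(u,v).
\]
Iterating from $u=v=e_i$ gives $\E(|A^n_{[\theta]}e_i|/|A^n_\theta e_i|)^\beta\leqslant C$. Summing over $i$ proves the claim.
\end{proof}

\noindent\emph{Proof of (a).} Let $\hat\theta_n$ minimize $\varphi_n$ on $\Lambda$. The arguments about $\Psi$ in the last two subsections apply unchanged to $-\Psi$, and $-W$ has the law of $W$. Define $\mathcal N(t)$ using $-\Psi$. By \eqref{eq:grid}, (H3) for $-\lambda$ and Lemma~\ref{le:approx}, with high probability $\hat\theta_n\in\mathcal N(Cm)$, and every $\theta\in\Lambda$ with $\varphi_n(\theta)\leqslant\varphi_n(\hat\theta_n)+n^\tau/2$ lies in $\mathcal N(n^\tau)$. The first fact gives the limit law. The second, with Proposition~\ref{pr:loc} and Lemma~\ref{le:neg}, gives for $4\tau<\eps$
\[
\int_{\Theta\setminus B(\hat\theta_n,n^{-1+\eps})}e^{-\beta\varphi_n}\,d\theta\leqslant n\,e^{-\beta\varphi_n(\hat\theta_n)-\beta n^\tau/2}.
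\]
On the other hand, Lemmas~\ref{le:approx}, \ref{le:max}(a), \ref{le:poly}(a) and Proposition~\ref{pr:var}(c) show that, with high probability, $\varphi_n\leqslant\varphi_n(\hat\theta_n)+Cm^C$ on $B(\hat\theta_n,1/n)$. So the integral over $\Theta$ is at least $n^{-p}e^{-\beta\varphi_n(\hat\theta_n)-Cm^C}$. The ratio of the two bounds tends to zero.

\medskip
\noindent\emph{Proof of (b).} Let $\chi=\frac12(\lambda+\lambda_2)=\frac12\E\log\det A_\theta$. Almost surely, $\frac1{2n}\log\det A_\theta^n\to\chi$ uniformly on $\Theta$. Fix a small $\eps>0$, and cut $\Theta$ into finitely many intervals of length at most $\eps$ on which $\lambda$ and $\chi$ oscillate by at most $\eps$. It suffices to prove that for each such interval $I$, with high probability,
\begin{equation}\label{eq:free}
-\frac1n\log\int_Ie^{-\beta\varphi_n}\,d\theta=\lambda+(\beta-1)\chi+O(\eps),
\end{equation}
where the right side is evaluated at any point of $I$. Indeed, $\lambda+(\beta-1)\chi$ is half of the function in the statement.

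Since $\|A^n_\theta\|^2\geqslant\det A_\theta^n$, we have
\[
e^{-\beta\varphi_n}\leqslant e^{-(1-\eps)\varphi_n}(\det A_\theta^n)^{-(\beta-1+\eps)/2}.
\]
Lemma~\ref{le:neg} with exponent $1-\eps$ and \eqref{eq:grid} give the required upper bound on the integral.

For the lower bound let $\bar A_\theta=A_\theta/\sqrt{\det A_\theta}$, whose Lyapunov exponent is $\bar\lambda=\lambda-\chi$. This monotone family satisfies Furstenberg's conditions by (H1). It is nowhere uniformly hyperbolic, since otherwise it would have a strictly invariant multicone \cite{BG}, contrary to (H2). For such families Gorodetski and Kleptsyn \cite[Theorem 1.17, parts IV--V, and Proposition 2.2]{GK} prove that, with high probability:
\begin{itemize}
\item there is $\theta^*\in I$ with $\|\bar A^n_{\theta^*}\|\leqslant e^{\eps n}$, produced by a cancellation near time $n/2$;
\item for all $\theta\in I$, every block of $k$ consecutive factors of $\bar A_\theta^n$ has norm at most $e^{k\bar\lambda(\theta)+\eps n}$.
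\end{itemize}
By the second property and Leibniz's rule, $\|\frac d{d\theta}\bar A^n_\theta\|\leqslant e^{n(\bar\lambda+4\eps)}$ on $I$ for large $n$. Hence $\|\bar A_\theta^n\|\leqslant2e^{\eps n}$ on a subinterval of length $e^{-n(\bar\lambda+4\eps)}$ containing $\theta^*$. This subinterval contributes at least $e^{-n(\bar\lambda+\beta\chi+O(\eps))}$ to the integral. As $\bar\lambda+\beta\chi=\lambda+(\beta-1)\chi$, this proves \eqref{eq:free} and the theorem. \qed

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015).

\bibitem{BM} P. G. Barrientos and D. Malicet, Limit theorems for random matrix products with a simple top Lyapunov exponent, arXiv:2610.12678.

\bibitem{BC} E. Bates and S. Chatterjee, Localization in Gaussian disordered systems at low temperature, \emph{Ann. Probab.} 48 (2020).

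\bibitem{BQ} Y. Benoist and J.-F. Quint, On the regularity of stationary measures, \emph{Israel J. Math.} 226 (2018).

\bibitem{BHW} P. G. Bissiri, C. C. Holmes and S. G. Walker, A general framework for updating belief distributions, \emph{J. R. Stat. Soc. Ser. B} 78 (2016).

\bibitem{BG} J. Bochi and N. Gourmelon, Some characterizations of domination, \emph{Math. Z.} 263 (2009).

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.

\bibitem{Bourgain} J. Bourgain, Finitely supported measures on $SL_2(\R)$ which are absolutely continuous at infinity, \emph{Lecture Notes in Math.} 2050, Springer, 2012.

\bibitem{CH} P. Carmona and Y. Hu, Universality in Sherrington--Kirkpatrick's spin glass model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).

\bibitem{DKLL} M. Denker, M. Kesseb\"ohmer, A. O. Lopes and S. R. C. Lopes, Parametrized families of Gibbs measures and their statistical inference, \emph{Stoch. Dyn.} 25 (2025).

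\bibitem{Goldie} C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, \emph{Ann. Appl. Probab.} 1 (1991).

\bibitem{GM} I. Ya. Goldsheid and G. A. Margulis, Lyapunov indices of a product of random matrices, \emph{Russian Math. Surveys} 44 (1989).

\bibitem{GK} A. Gorodetski and V. Kleptsyn, Parametric Furstenberg theorem on random products of $SL(2,\R)$ matrices, \emph{Adv. Math.} 378 (2021). Numbering as in arXiv:1809.00416, version of September 2018.

\bibitem{GQX} I. Grama, J.-F. Quint and H. Xiao, Local limit theorem for the operator norm of products of random matrices, arXiv:2607.19873.

\bibitem{JPW} S. J. Jun, J. Pinkse and Y. Wan, Classical Laplace estimation for $\sqrt[3]n$-consistent estimators: improved convergence rates and rate-adaptive inference, \emph{J. Econometrics} 187 (2015).

\bibitem{KP} J. Kim and D. Pollard, Cube root asymptotics, \emph{Ann. Statist.} 18 (1990).

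\bibitem{KV} B. J. K. Kleijn and A. W. van der Vaart, The Bernstein--von Mises theorem under misspecification, \emph{Electron. J. Stat.} 6 (2012).

\bibitem{KN} V. A. Kleptsyn and M. B. Nalskii, Contraction of orbits in random dynamical systems on the circle, \emph{Funct. Anal. Appl.} 38 (2004).

\bibitem{Kusuoka} S. Kusuoka, Dirichlet forms on fractals and products of random matrices, \emph{Publ. Res. Inst. Math. Sci.} 25 (1989).

\bibitem{LLV} A. O. Lopes, S. R. C. Lopes and P. Varandas, Bayes posterior convergence for loss functions via almost additive thermodynamic formalism, \emph{J. Stat. Phys.} 186 (2022), article 35.

\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, Hecke operators and distributing points on the sphere, I and II, \emph{Comm. Pure Appl. Math.} 39 (1986) and 40 (1987).

\bibitem{MMN} K. McGoff, S. Mukherjee and A. Nobel, Gibbs posterior convergence and the thermodynamic formalism, \emph{Ann. Appl. Probab.} 32 (2022).

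\bibitem{McLeish} D. L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974).

\bibitem{Miller} J. W. Miller, Asymptotic normality, concentration, and coverage of generalized posteriors, \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{Minami} N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, \emph{Comm. Math. Phys.} 177 (1996).

\bibitem{Rez} A. Ya. Reznikova, The central limit theorem for the spectrum of the random one-dimensional Schr\"odinger operator, \emph{J. Stat. Phys.} 25 (1981).

\bibitem{Ruelle} D. Ruelle, Analyticity properties of the characteristic exponents of random matrix products, \emph{Adv. Math.} 32 (1979).

\bibitem{SM} L. Su and S. Mukherjee, Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems, arXiv:2106.06894.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

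\end{thebibliography}

\end{document}
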